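\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\favorite}{\mathrm{top}}
\newcommand{\worst}{\mathrm{bot}}

\title{\bf Metric Distortion of Obnoxious Multi-Winner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study how to select several {\em obnoxious} alternatives from rankings alone. Agents and alternatives lie in an unknown metric space, and the selected set must belong to a given family $\F$. The objective is to maximize the sum, over the agents, of the distance to the $q$-th nearest selected alternative. For $q=1$, we determine the optimal distortion of randomized mechanisms for {\em every} family $\F$ up to an absolute constant: it is between $\chi/3$ and $3\chi$, where $\chi$ is a fractional covering number of $\F$. The upper bound holds for all $q$. For committees of $p$ out of $m>p$ alternatives, the optimal distortion is $\Theta(m/(m-p+q))$. In particular, it is at most $9$ whenever $p\le m/2$, although deterministic mechanisms have unbounded distortion for $q\le p/2$. For $q=1$, we also treat capacity budgets and distributed mechanisms. The general upper bound is attainable in time polynomial in the input rankings and $|\F|$, where $|\F|$ can be exponential in $m$.
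\end{abstract}

\section{Introduction}\label{sec:intro}
The distortion of a voting mechanism measures the welfare that is lost by deciding on the basis of rankings rather than utilities~\citep{PR06}. When the preferences come from a metric space and one alternative is to be chosen, this loss is small. The best deterministic distortion is $3$ if the agents want the winner to be close~\citep{GHS20}, and \citet{V25} showed that it is also $3$ if the alternatives are {\em obnoxious}, so that the agents want the winner to be far away. An authority that plans landfills or wind farms, however, usually needs several sites. It may need a fixed number of them, enough of them to reach a total capacity, or one for each type of facility. \citet{V25} asked about the distortion of such obnoxious versions of multi-winner voting and participatory budgeting.

Since a resident is mainly affected by the nearest site, the single-winner arguments do not carry over. They rely on the fact that one alternative cannot be close to two agents who are far from each other, whereas a set of alternatives can be close to everyone. For desirable alternatives, the corresponding problem has unbounded distortion already with three winners, even for randomized mechanisms~\citep{CSV22}. We show that the obnoxious problem behaves very differently. Rankings suffice for constant expected distortion with any number of winners, as long as a constant fraction of the alternatives is left out. More generally, one combinatorial parameter governs the distortion under every feasibility constraint.

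\subsection{Our Model}
There is a set $N$ of $n$ {\em agents} and a set $A$ of $m$ {\em alternatives}. They lie in a metric space with distance $d$, and several of them may share a location. We are given a nonempty family $\F$ of {\em feasible} subsets of $A$, and an integer $q\ge1$ such that all feasible sets have at least $q$ members. For $z\in N\cup A$ and $S\in\F$, let $u_z(S)$ be the $q$-th smallest of the $|S|$ distances from $z$ to the members of $S$. Moving from $z$ to another point $y$ changes each of these distances by at most $d(y,z)$, so
\begin{align}\label{eq:lip}
|u_y(S)-u_z(S)|\le d(y,z).
\end{align}
The {\em utility} of agent $i$ is $u_i(S)$, and the {\em social welfare} is $\SW(S)=\sum_{i\in N}u_i(S)$. The main case is $q=1$; a larger $q$ describes agents who tolerate $q-1$ nearby sites.

Each agent $i$ reports a ranking $\succ_i$ of $A$ in which $x\succ_i y$ only if $d(i,x)\ge d(i,y)$. We write $z_{i,1},\ldots,z_{i,m}$ for this ranking read from the bottom up, that is, from nearest to farthest. If $\pos_i(S)$ denotes the position of the $q$-th member of $S$ in this list, then $u_i(S)=d(i,z_{i,\pos_i(S)})$. Hence, a feasible set $\favorite(i)$ that maximizes $\pos_i$ also maximizes the utility of $i$.

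An {\em ordinal mechanism} maps the rankings to a {\em lottery} (a probability distribution) over $\F$. It knows no distances, not even those between alternatives. Its {\em distortion} is the smallest $D$ such that its output $S$ satisfies
\begin{align*}
\max_{O\in\F}\SW(O)\le D\cdot\E[\SW(S)]
\end{align*}
for all sets of agents, all metrics, and all consistent rankings. We denote by $D(\F,q)$ the infimum of the distortion over all ordinal mechanisms.

A set $S$ {\em avoids} $X\subseteq A$ if $S\cap X=\varnothing$, and $X$ is {\em avoidable} if some feasible set avoids it. For a nonempty collection $\X$ of avoidable sets, let
\begin{align*}
\cov(\X)=\min\bigg\{\sum_{S\in\F}\lambda_S \;:\; \lambda\ge0,\ \sum_{S\text{ avoids }X}\lambda_S\ge1\ \text{ for all }X\in\X\bigg\}.
\end{align*}
Equivalently, $1/\cov(\X)$ is the largest $\gamma$ such that some lottery avoids each member of $\X$ with probability at least $\gamma$. Our parameter is
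\begin{align*}
\chi(\F)=\max\big\{\cov(\X)\;:\;\X\text{ consists of pairwise disjoint avoidable sets}\big\}\ \ge 1.
\end{align*}
Its definition involves neither agents nor distances.

\subsection{Our Contribution}
Our main result, shown in Section~\ref{sec:general}, is that for every family $\F$,
\begin{align*}
\chi(\F)/3\ \le\ D(\F,1)\ \le\ 3\chi(\F),
\end{align*}
and that the upper bound holds for every $q$. The lower bound uses only instances on a line. Thus, for $q=1$ and under any constraint, general metrics are at most a constant factor harder than the line. We also show that the worst value of $D(\F,q)$ over families of sets of size $p$ is between $\lfloor p/q\rfloor$ and $p/q+2$.

In Section~\ref{sec:applications} we apply these results to three constraints. For {\em committees}, where any $p<m$ alternatives may be chosen, the optimal distortion is $\Theta(m/(m-p+q))$ for all $q\le p$. It is at most $9$ if $m\ge2p-1$ and at most $6$ if $m\ge3p-2$. Randomization is necessary, since every deterministic mechanism has unbounded distortion when $q\le p/2$. For $q=1$, we further obtain asymptotically tight bounds for every {\em budget} constraint that prescribes a minimum total capacity. We also get a tight bound of $\Theta(\sqrt p)$ when one alternative has to be chosen from each of $p$ disjoint {\em lists} of size at least two.

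In Section~\ref{sec:distributed} we turn to distributed mechanisms, in which each of at most $k$ groups proposes a committee and one proposal wins. For $q=1$, $p\ge2$ and $m\ge2p$, we achieve distortion $O(\min\{k,p/\log p\})$, and $O(1)$ if $m\ge p^2$. The former bound is tight for $2p\le m\le p^2/(16\ln p)$, even if each group knows the exact distances from its members to the alternatives.

We have not optimized the constants, and we claim no improvement for a single winner. Our general mechanism also need not run in polynomial time when $\F$ is exponentially large; see Remark~\ref{rem:time}.

\subsection{Related Work}
Metric distortion was introduced by \citet{ABEPS18}. For one desirable winner, the deterministic case was settled by \citet{GHS20} and simplified by \citet{KK22}; for the randomized case, see \citep{AP17,CR22,CRWW24,CFHRWY26}. The $q$-th nearest distance was proposed by \citet{CSV22} as a cost for desirable committees of size $p$. They showed that the distortion is unbounded for $q\le p/3$, linear in $n$ for $p/3<q\le p/2$, and constant for $q>p/2$, with or without randomization. Related impossibility results for clustering have been circumvented with extra centers or distance queries~\citep{BCFRSS24}. Distributed voting originates with \citet{FMV20}. Its metric version was studied by \citet{AFV22} and \citet{AKNPS25} for one desirable winner, and by \citet{V25} for one obnoxious winner.

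For committees and $q=1$, our objective is that of the obnoxious $p$-median problem~\citep{BLMN07}. The closest distortion result is due to \citet{CLW20}, whose voters want to be far from a set of eliminated candidates. They obtain deterministic distortion $3$ under the assumption that all distances between candidates are known. We do not make this assumption, and Theorem~\ref{thm:det} shows that deterministic mechanisms then fail. \citet{GIJLPS24} give algorithms for an egalitarian obnoxious committee problem in a fully known metric.

Several ingredients of our proofs come from earlier work. Integrating over the level sets of the distance to the optimum is central in \citep{CR22,CRWW24}. Obtaining a lottery by responding to the mixed strategy of an adversary is the method behind stable lotteries~\citep{CJMW20}. Our response uses the rounding scheme of \citet{KT02}, which assigns each element to the first of a sequence of random sets that contains it. Our lower bounds hide the scale of well-separated clusters, as do those of \citet{CSV22}. The new steps are the game and its analysis in Section~\ref{sec:general-upper}, and the argument that the resulting parameter $\chi$ is also a lower bound.

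\section{Arbitrary Constraints}\label{sec:general}
Throughout this section, $\F$ is an arbitrary family and $\chi=\chi(\F)$.

\subsection{Upper Bounds}\label{sec:general-upper}
Our mechanism protects itself against a finite set of objections. A {\em challenge} is a pair $c=(O,X)$ with $O\in\F$ and $X\subseteq N\cup A$. It should be read as the claim that $O$ is optimal and that $X$ consists of the points that are far from $O$. The {\em threshold} of agent $i$ for this challenge is
\begin{align*}
\tau_i(c)=
\begin{cases}
\min\big(\{\pos_i(O)\}\cup\{j: z_{i,j}\notin X\}\big) & \text{if } i\in X,\\
\min\{j: z_{i,j}\in X\} & \text{if } i\notin X,
\end{cases}
\end{align*}
where $\min\varnothing=\infty$. If $\pos_i(S)\ge\tau_i(c)$, then either $i$ likes $S$ at least as much as $O$, or the ball of radius $u_i(S)$ around $i$ contains points both inside and outside $X$. In both cases, the claim certifies some utility for $i$. Accordingly, we let
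\begin{align*}
\score_i(S,c)=
\begin{cases}
2 & \text{if } \pos_i(S)\ge\tau_i(c) \text{ and } i\in X,\\
1 & \text{if } \pos_i(S)\ge\tau_i(c) \text{ and } i\notin X,\\
0 & \text{otherwise,}
\end{cases}
\end{align*}
and $\score(S,c)=\sum_{i\in N}\score_i(S,c)$. The scores depend only on the rankings. The {\sc Challenge-Lottery} mechanism picks a lottery whose expected score against every challenge is large compared to the number of agents in $X$; see Mechanism~\ref{mech:challenge}.

\begin{algorithm}[ht]
\caption{\sc Challenge-Lottery}\label{mech:challenge}
{\bf Input:} The family $\F$, the integer $q$, and the rankings $(\succ_i)_{i\in N}$\;
{\bf Output:} A feasible set $S$\;
Find a lottery $\mu$ over $\F$ and a number $\gamma$ that maximize $\gamma$ subject to
$\E_{S\sim\mu}[\score(S,c)]\ge\gamma\cdot|X\cap N|$ for every challenge $c=(O,X)$\;
Draw $S$ from $\mu$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
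For every $\F$ and $q$, the distortion of {\sc Challenge-Lottery} is at most $3\chi$.
\end{theorem}

We need two lemmas. The first converts scores into utility, and is the only place where the triangle inequality is used.

\begin{lemma}\label{lem:levels}
Fix a metric that is consistent with the rankings, and $O\in\F$. For $t\ge0$, let $X_t=\{z\in N\cup A: u_z(O)>t\}$. Then, for every $S\in\F$ and $i\in N$,
\begin{align*}
\int_0^\infty\score_i\big(S,(O,X_t)\big)\,dt\le3u_i(S).
\end{align*}
\end{lemma}

\begin{proof}
Write $u=u_i(S)$ and $\phi(z)=u_z(O)$. For $j\le\pos_i(S)$ we have $d(i,z_{i,j})\le u$, and thus $|\phi(z_{i,j})-\phi(i)|\le u$ by \eqref{eq:lip}.

If the score at $t$ is $1$, then $\phi(i)\le t<\phi(z_{i,j})$ for some $j\le\pos_i(S)$. Hence, $t\in[\phi(i),\phi(i)+u)$.

If the score at $t$ is $2$, then $t<\phi(i)$ and there are two possibilities. The first is that $\pos_i(O)\le\pos_i(S)$, which gives $\phi(i)-u\le0\le t$. The second is that $\phi(z_{i,j})\le t$ for some $j\le\pos_i(S)$, which also gives $\phi(i)-u\le t$. Hence, $t\in[\phi(i)-u,\phi(i))$.

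Both intervals have length $u$, so the integral is at most $u+2u$.
\end{proof}

The second lemma shows how to respond to a random challenge. The sets $X$ that appear in different challenges may overlap arbitrarily, while $\chi$ only concerns disjoint sets. We make them disjoint at random, and show that the score that an agent loses in this way is recovered from the challenges that caused the overlap.

\begin{lemma}\label{lem:response}
For every distribution $\pi$ over challenges, there is a set $S\in\F$ such that
\begin{align*}
\E_{c\sim\pi}[\score(S,c)]\ge\frac1\chi\cdot\E_{(O,X)\sim\pi}\big[|X\cap N|\big].
\end{align*}
\end{lemma}

\begin{proof}
It suffices to construct a random set $S$ that satisfies the inequality in expectation. Draw independent challenges $c_\ell=(O_\ell,X_\ell)$, $\ell=1,2,\ldots$, from $\pi$, and let
\begin{align*}
Y_\ell=(X_\ell\cap A)\setminus(O_\ell\cup X_1\cup\cdots\cup X_{\ell-1}).
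\end{align*}
These sets are pairwise disjoint, so only finitely many of them are nonempty. They are also avoidable, since $O_\ell$ avoids $Y_\ell$. Given the sequence, we can therefore draw $S$ from a lottery that avoids each $Y_\ell$ with probability at least $1/\chi$.

Let $c=(O,X)\sim\pi$ be independent of the sequence and of $S$. Fix an agent $i$ and let $a=\Pr[i\in X]$. We will show that $\E[\score_i(S,c)]\ge a/\chi$; the lemma then follows by summing over $i$. We may assume that $a>0$.

\medskip\noindent
{\bf A lower bound on $\pos_i(S)$.}
Let $L$ be the first index with $i\in X_L$, which exists almost surely, and let $T=\min_{\ell\le L}\tau_i(c_\ell)$. Note that $T\le\pos_i(O_L)\le m$. Consider a position $j<T$. Since $j<\tau_i(c_L)$, we have $z_{i,j}\in X_L$. For $\ell<L$, since $i\notin X_\ell$ and $j<\tau_i(c_\ell)$, we have $z_{i,j}\notin X_\ell$. Consequently, $z_{i,j}\in Y_L\cup O_L$.

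Suppose that $S$ avoids $Y_L$. Then, every member of $S$ among $z_{i,1},\ldots,z_{i,T-1}$ belongs to $O_L$. There are fewer than $q$ such members because $T\le\pos_i(O_L)$, and so $\pos_i(S)\ge T$. Both $L$ and $T$ are determined by the sequence, and hence
\begin{align}\label{eq:posT}
\Pr[\pos_i(S)\ge j]\ge\frac1\chi\cdot\Pr[T\ge j]\qquad\text{for all } j\in[m].
\end{align}

\medskip\noindent
{\bf The distribution of $T$.}
For $j\in[m+1]$, let
\begin{align*}
\alpha_j=\Pr[i\in X\text{ and }\tau_i(c)\ge j],\qquad
\beta_j=\Pr[i\notin X\text{ and }\tau_i(c)<j].
\end{align*}
The sequence $\alpha_j$ is non-increasing, with $\alpha_1=a$ and $\alpha_{m+1}=0$. The sequence $\beta_j$ is non-decreasing, with $\beta_1=0$. A challenge excludes $i$ and has threshold at least $j$ with probability $1-a-\beta_j$. Summing over the possible values of $L$, we get
\begin{align}\label{eq:T}
\Pr[T\ge j]=\sum_{\ell\ge1}(1-a-\beta_j)^{\ell-1}\alpha_j=\frac{\alpha_j}{a+\beta_j}.
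\end{align}

\medskip\noindent
{\bf The expected score.}
The event $\tau_i(c)=j$ occurs together with $i\in X$ with probability $\alpha_j-\alpha_{j+1}$, and together with $i\notin X$ with probability $\beta_{j+1}-\beta_j$. Since $c$ is independent of $S$, \eqref{eq:posT} and \eqref{eq:T} yield
\begin{align}\label{eq:sum}
\E[\score_i(S,c)]\ge\frac1\chi\sum_{j=1}^m\Big(2(\alpha_j-\alpha_{j+1})+(\beta_{j+1}-\beta_j)\Big)\frac{\alpha_j}{a+\beta_j}.
\end{align}
Let $V_j=\alpha_j^2/(a+\beta_j)$. Using $\alpha_j+\alpha_{j+1}\le2\alpha_j$ and $\alpha_{j+1}^2/(a+\beta_{j+1})\le\alpha_{j+1}\le\alpha_j$, we have
\begin{align*}
V_j-V_{j+1}
&=\frac{\alpha_j^2-\alpha_{j+1}^2}{a+\beta_j}+\frac{\alpha_{j+1}^2}{a+\beta_{j+1}}\cdot\frac{\beta_{j+1}-\beta_j}{a+\beta_j}\\
&\le\Big(2(\alpha_j-\alpha_{j+1})+(\beta_{j+1}-\beta_j)\Big)\frac{\alpha_j}{a+\beta_j}.
\end{align*}
So, the sum in \eqref{eq:sum} is at least $V_1-V_{m+1}=a$, as required.
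\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the finite zero-sum game in which one player chooses $S\in\F$, the other chooses a challenge $c=(O,X)$, and the first player receives $\score(S,c)-|X\cap N|/\chi$. By Lemma~\ref{lem:response} and the minimax theorem, some lottery has nonnegative expected payoff against every challenge. The lottery $\mu$ of the mechanism therefore has $\gamma\ge1/\chi$.

Now fix a consistent metric and $O\in\F$, and let $X_t$ be as in Lemma~\ref{lem:levels}. Then,
\begin{align*}
\SW(O)=\int_0^\infty|X_t\cap N|\,dt
\le\chi\cdot\E_{S\sim\mu}\bigg[\int_0^\infty\score\big(S,(O,X_t)\big)\,dt\bigg]
\le3\chi\cdot\E_{S\sim\mu}[\SW(S)],
\end{align*}
where the last step is Lemma~\ref{lem:levels}, summed over the agents.
\end{proof}

\begin{remark}\label{rem:time}
Although there are exponentially many challenges, the same guarantee is attainable in time polynomial in $n$, $m$ and $|\F|$. Given the rankings, each $\SW(S)$ is a linear function of $d$, and the consistent metrics with distances at most $1$ form a polytope with polynomially many constraints. We can thus maximize $\gamma$ subject to $\E_{S\sim\mu}[\SW(S)]\ge\gamma\,\SW(O)$, for all $O\in\F$ and all $d$ in this polytope, by the ellipsoid method. Separation takes one linear program per set $O$. By Theorem~\ref{thm:main}, the optimum is at least $1/(3\chi)$.
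\hfill$\qed$
\end{remark}

When $q$ is comparable to the size of a feasible set, a variant of random dictatorship~\citep{AP17} can do better. Fix $S_0\in\F$ and let $p=|S_0|$. For $x\in S_0$, let $N_x$ be the set of agents who rank $x$ among the $q$ nearest members of $S_0$. The {\sc Local-Dictator} mechanism outputs $S_0$ with probability $2q/(p+2q)$. Otherwise, it draws $x\in S_0$ uniformly, then draws $j\in N_x$ uniformly, and outputs $\favorite(j)$; if $N_x$ is empty, it outputs $S_0$.

\begin{theorem}\label{thm:dictator}
If $\F$ contains a set of size $p$, then {\sc Local-Dictator}, run with this set, has distortion at most $p/q+2$.
\end{theorem}

\begin{proof}
Let $v_j=u_j(\favorite(j))$, so that the optimal social welfare is at most $\sum_jv_j$. Let $W_x$ be the expected social welfare given that $x$ is drawn. For $i,j\in N_x$, inequality \eqref{eq:lip} gives
\begin{align*}
v_j\le u_i(\favorite(j))+d(i,x)+d(j,x)\le u_i(\favorite(j))+u_i(S_0)+u_j(S_0).
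\end{align*}
Summing over $i,j\in N_x$ and dividing by $|N_x|$, we get $\sum_{j\in N_x}v_j\le W_x+2\sum_{j\in N_x}u_j(S_0)$. This also holds if $N_x$ is empty. Every agent belongs to exactly $q$ of the sets $N_x$, and so
\begin{align*}
q\sum_{j\in N}v_j\le\sum_{x\in S_0}W_x+2q\cdot\SW(S_0).
\end{align*}
The right-hand side is $p+2q$ times the expected social welfare of the mechanism.
\end{proof}

\subsection{Lower Bounds}
Our hard instances consist of well-separated agents. Only one of them can obtain positive utility, and the rankings do not reveal which one.

\begin{lemma}\label{lem:line}
Let $Y_1,Z_1,\ldots,Y_r,Z_r\subseteq A$ be pairwise disjoint sets such that every feasible set has at least $q$ members in each $Y_\ell\cup Z_\ell$. Say that $S$ {\em spares} $\ell$ if $|S\cap Y_\ell|<q$. Suppose that each $\ell\in[r]$ is spared by some feasible set, and that every lottery spares some $\ell$ with probability at most $1/R$. Then, every ordinal mechanism has distortion at least $R$, even on a line.
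\end{lemma}

\begin{proof}
For $\delta\in[0,1]^r$, consider the following instance with $r$ agents. Agent $\ell$ and the alternatives in $Y_\ell$ are at $4^\ell$, the alternatives in $Z_\ell$ are at $4^\ell+\delta_\ell$, and all other alternatives are at $0$.

The distances from agent $\ell$ to the points $0,4,4^2,\ldots,4^r$ are distinct multiples of $4$, and $\delta$ moves each alternative by at most $1$. Moreover, $Z_h$ is weakly nearer to agent $\ell$ than $Y_h$ if $h<\ell$, and weakly farther if $h\ge\ell$. Hence, one profile of rankings is consistent with every $\delta$.

Since every feasible set $S$ has $q$ members in $Y_\ell\cup Z_\ell$, the utility of agent $\ell$ is $\delta_\ell$ if $S$ spares $\ell$, and $0$ otherwise. Take an index $\ell$ that the mechanism spares with probability at most $1/R$ on this profile. Set $\delta_\ell=1$ and all other coordinates to $0$. The optimal social welfare is then $1$, while the mechanism achieves at most $1/R$ in expectation.
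\end{proof}

Any collection of disjoint sets that is hard to avoid can be turned into a system of this form.

\begin{theorem}\label{thm:lower}
For every $\F$ and $q=1$, every ordinal mechanism has distortion at least $\max\{1,(\chi-1)/2\}\ge\chi/3$, even on a line.
\end{theorem}

\begin{proof}
The bound of $1$ is trivial, so assume that $\chi>1$. Let $\X$ be a collection of pairwise disjoint avoidable sets with $\cov(\X)=\chi$. Its union is not avoidable, as otherwise $\cov(\X)=1$.

As long as the union of the remaining members of $\X$ is not avoidable, remove an inclusion-minimal subcollection whose union is not avoidable. The $\ell$-th such subcollection has at least two members. Let $Y_\ell$ be one of them, and let $Z_\ell$ be the union of the others. Both sets are avoidable by minimality, while every feasible set meets $Y_\ell\cup Z_\ell$. When the process stops, after $r\ge1$ rounds, the union $U$ of the remaining members is avoidable.

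Each member of $\X$ is contained in some $Y_\ell$, in some $Z_\ell$, or in $U$. Adding up optimal weights for these three collections, we obtain
\begin{align*}
\chi\le\cov(\{Y_1,\ldots,Y_r\})+\cov(\{Z_1,\ldots,Z_r\})+1.
\end{align*}
After exchanging the names of the two collections if necessary, $R=\cov(\{Y_1,\ldots,Y_r\})$ is at least $(\chi-1)/2$. For $q=1$, sparing $\ell$ is the same as avoiding $Y_\ell$, so Lemma~\ref{lem:line} applies with this $R$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} give the characterization.

\begin{corollary}\label{cor:char}
For every family $\F$ of nonempty sets, $\chi(\F)/3\le D(\F,1)\le3\chi(\F)$.
\end{corollary}

Lemma~\ref{lem:line} also shows that Theorem~\ref{thm:dictator} is tight up to an additive constant.

\begin{theorem}\label{thm:size}
For all $q\le p$, there is a family $\F$ of sets of size $p$ with $D(\F,q)\ge\lfloor p/q\rfloor$.
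\end{theorem}

\begin{proof}
Let $r=\lfloor p/q\rfloor$. Take a set $S_0$ of size $p$, disjoint subsets $Y_1,\ldots,Y_r\subseteq S_0$ of size $q$, and distinct singletons $Z_1,\ldots,Z_r$ outside $S_0$. Let $S_\ell$ be obtained from $S_0$ by replacing one member of $Y_\ell$ with the member of $Z_\ell$, and let $\F=\{S_1,\ldots,S_r\}$. The set $S_\ell$ spares $\ell$ and no other index, so Lemma~\ref{lem:line} applies with $R=r$.
\end{proof}

\section{Committees, Budgets and Lists}\label{sec:applications}
We now evaluate the distortion for the three constraints mentioned in the introduction.
\begin{itemize}
\item {\em Committees.} The feasible sets are all sets of size $p$, where $q\le p<m$. We write $s=m-p$. A set is avoidable if and only if it has at most $s$ members.
\item {\em Budgets.} Each alternative has a positive capacity, and $\kappa(X)$ is the total capacity of $X$. A set $S$ is feasible if $\kappa(S)\ge B$, where $0<B<\kappa(A)$. With $\sigma=\kappa(A)-B$, a set $X$ is avoidable if and only if $\kappa(X)\le\sigma$. An alternative of capacity more than $\sigma$ belongs to every feasible set; let $C$ be the total capacity of the other alternatives.
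\item {\em Lists.} The alternatives are partitioned into $p$ lists, each of size at least $2$, and a feasible set has exactly one member in each list. A set is avoidable if and only if it contains no entire list. Let $r_p=\Theta(\sqrt p)$ be the largest integer $r$ with $\binom r2\le p$.
\end{itemize}

\subsection{Upper Bounds}
The following observation bounds $\chi$ in all three cases.

\begin{lemma}\label{lem:merge}
For every $\F$, there are $r\ge\chi(\F)$ pairwise disjoint avoidable sets $X_1,\ldots,X_r$ such that the union of any two of them is not avoidable.
\end{lemma}

\begin{proof}
Start from a collection $\X$ that attains $\chi(\F)$, and merge two sets whenever their union is avoidable. Suppose that $r$ sets remain. For each of them, put weight $1$ on a feasible set that avoids it. This shows that $\cov(\X)\le r$.
\end{proof}

\begin{theorem}\label{thm:committee-upper}
For committees and every $q\le p<m$,
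\begin{align*}
D(\F,q)\le\min\bigg\{3\bigg\lfloor\frac{2m}{m-p+1}\bigg\rfloor,\ \frac pq+2\bigg\}\le\frac{9m}{m-p+q}.
\end{align*}
In particular, $D(\F,q)\le9$ if $m\ge2p-1$, and $D(\F,q)\le6$ if $m\ge3p-2$.
\end{theorem}

\begin{proof}
Take the sets of Lemma~\ref{lem:merge}. If $r\ge2$, then $|X_\ell|+|X_{\ell+1}|\ge s+1$ for all $\ell$, with indices taken modulo $r$. Summing these inequalities gives $r\le2m/(s+1)$, which is also true if $r=1$. The first inequality now follows from Theorems~\ref{thm:main} and~\ref{thm:dictator}. If $M$ denotes the minimum, then $Ms\le6m$ and $Mq\le p+2q\le3m$, so $M\le9m/(s+q)$. Finally, $2m/(m-p+1)$ is less than $4$ if $m\ge2p-1$, and less than $3$ if $m\ge3p-2$.
\end{proof}

\begin{theorem}\label{thm:other-upper}
For budgets, $D(\F,1)\le3\max\{1,2C/\sigma\}$. For lists, $D(\F,1)\le3r_p$.
\end{theorem}

\begin{proof}
Take the sets of Lemma~\ref{lem:merge}. By Theorem~\ref{thm:main}, it suffices to bound $r$, and we may assume that $r\ge2$. For budgets, the sets have total capacity at most $C$, and any two of them have total capacity more than $\sigma$. Summing cyclically gives $r\sigma<2C$. For lists, the union of any two of the sets contains an entire list, which must meet both of them. Different pairs give different lists, so $\binom r2\le p$.
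\end{proof}

For example, if at most a $(1-\varepsilon)$-fraction of the total capacity is required, then the distortion is at most $6/\varepsilon$, whatever the individual capacities are.

\subsection{Lower Bounds}
Each of these bounds is tight up to a constant factor.

\begin{theorem}\label{thm:committee-lower}
For committees and every $q\le p<m$, every ordinal mechanism has distortion at least $\lfloor m/(m-p+q)\rfloor$, even on a line. Hence, $D(\F,q)=\Theta(m/(m-p+q))$.
\end{theorem}

\begin{proof}
Let $r=\lfloor m/(s+q)\rfloor\ge1$, and choose pairwise disjoint sets with $|Y_\ell|=s+q-1$ and $|Z_\ell|=1$ for $\ell\in[r]$. A committee omits exactly $s$ alternatives, so it has at least $q$ members in each $Y_\ell\cup Z_\ell$. It spares $\ell$ if and only if all the omitted alternatives are in $Y_\ell$. Thus, each index can be spared, and no committee spares two. Lemma~\ref{lem:line} applies with $R=r$.
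\end{proof}

\begin{theorem}\label{thm:other-lower}
For budgets, $D(\F,1)\ge\max\{1,C/(3\sigma)\}$. For lists, $D(\F,1)\ge r_p/3$. Hence, the optimal distortion is $\Theta(1+C/\sigma)$ and $\Theta(\sqrt p)$, respectively.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to show that $\chi\ge C/\sigma$ and $\chi\ge r_p$, respectively. For budgets, assume that $C>0$ and consider all avoidable singletons. Any weights $\lambda$ that cover them satisfy
\begin{align*}
C\le\sum_{S\in\F}\lambda_S\cdot\kappa(A\setminus S)\le\sigma\sum_{S\in\F}\lambda_S.
\end{align*}
For lists, we build sets $X_1,\ldots,X_{r_p}$ as follows. Assign a different list to each pair of indices $\{a,b\}$, split it into two nonempty parts, and put one part in $X_a$ and the other in $X_b$. The resulting sets are disjoint and avoidable, and no feasible set avoids two of them.
\end{proof}

Without randomization, a large supply of alternatives is of no help.

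\begin{theorem}\label{thm:det}
For committees with $2q\le p<m$, every deterministic ordinal mechanism has unbounded distortion, even with two agents on a line.
\end{theorem}

\begin{proof}
Let agent $1$ report $x_m\succ_1\cdots\succ_1x_1$, and let agent $2$ report the reverse ranking. Let $S$ be the output, $x_a$ its member with the $q$-th smallest index, and $x_b$ its member with the $q$-th largest index. Since $2q\le p$, we have $a<b$. Take any $x_h\notin S$. Then $h>a$ or $h<b$, and by symmetry we may assume that $h>a$.

Place agent $1$ and $x_1,\ldots,x_a$ at $0$, and place agent $2$ and the other alternatives at $1$. This is consistent with the rankings. The committee $S$ has at least $q$ members at each point, so $\SW(S)=0$. Replacing $x_a$ with $x_h$ gives agent $1$ utility $1$.
\end{proof}

\begin{remark}
For $q>p/2$, deterministic distortion $3$ follows from known results. \citet[Lemma~2]{CSV22} show that in this range $u_i(S)\le u_i(S')+u_j(S')+u_j(S)$ for all agents $i,j$ and committees $S,S'$. This is the only metric property used in the single-winner bound of $3$ of \citet{V25}, which can therefore be applied with committees as alternatives.
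\hfill$\qed$
\end{remark}

\section{Distributed Mechanisms}\label{sec:distributed}
We finally consider committees in the two-step model of \citet{V25}, allowing randomization in both steps. The agents are partitioned into at most $k$ groups. Each group proposes a committee using only information about its own members. One of the proposals is then chosen, based on the proposals and the group sizes. In an {\em ordinal} mechanism, a group knows the rankings of its members. In a {\em full-information} mechanism, it knows $d(i,x)$ for all its members $i$ and all $x\in A$, but it is not given the distances between alternatives. Throughout this section, $q=1$, $p\ge2$ and $m\ge2p$.

\subsection{Upper Bounds}
Here, $\favorite(j)$ consists of the $p$ alternatives that agent $j$ ranks highest. Let $\worst(j)$ consist of the $p$ that she ranks lowest. In the {\sc Far-Near-Uniform} mechanism, each group draws a member $j$ uniformly, and proposes $\favorite(j)$, $\worst(j)$, or a uniformly random committee, each with probability $1/3$. The winning group is drawn with probability proportional to its size.

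\begin{theorem}\label{thm:dist-upper}
Let $q=1$, $p\ge2$ and $m\ge2p$. There is an ordinal distributed mechanism with distortion at most $9k$. Moreover, {\sc Far-Near-Uniform} has distortion $O(p/\log p)$, and $O(1)$ if $m\ge p^2$.
\end{theorem}

\begin{proof}
For the first claim, run {\sc Challenge-Lottery} in each group and choose a group uniformly. As computed in the proof of Theorem~\ref{thm:committee-upper}, $\chi\le3$. So, in expectation, the proposal of a group gives its members at least $1/9$ of their total utility for an optimal committee. Each proposal wins with probability at least $1/k$, and the claim follows by summing over the groups.

For {\sc Far-Near-Uniform}, the agent drawn by the winning group is uniform in $N$. The expected social welfare is thus the average of
\begin{align*}
W_1=\frac1n\sum_{j\in N}\SW(\favorite(j)),\qquad W_2=\frac1n\sum_{j\in N}\SW(\worst(j)),
\end{align*}
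and the expected social welfare $W_3$ of a uniformly random committee. Let $v_j=u_j(\favorite(j))$, so that the optimum is at most $\sum_jv_j$. Let $\rho_j(h)=d(j,z_{j,h})$, and note that $\rho_j(p)\le\rho_j(m-p+1)=v_j$. By the triangle inequality, for all $i,j\in N$,
\begin{align}\label{eq:farnear}
u_i(\favorite(j))\ge v_j-d(i,j)\qquad\text{and}\qquad u_i(\worst(j))\ge d(i,j)-\rho_j(p).
\end{align}
For $1\le h\le m/4+1$, a uniformly random committee avoids $z_{j,1},\ldots,z_{j,h-1}$ with probability
\begin{align*}
\prod_{\ell=0}^{h-2}\Big(1-\frac p{m-\ell}\Big)\ge\Big(1-\frac{4p}{3m}\Big)^{h-1}\ge e^{-3p(h-1)/m},
\end{align*}
where we used $1-y\ge e^{-2y}$ for $y\in[0,2/3]$. Therefore,
\begin{align}\label{eq:uniform}
\sum_{j\in N}\rho_j(h)\le e^{3p(h-1)/m}\cdot W_3.
\end{align}

\medskip\noindent
{\bf The case $m\ge p^2$.}
Add the two inequalities in \eqref{eq:farnear}, sum over $i$ and $j$, and divide by $n$. Together with \eqref{eq:uniform} for $h=p$, this gives $\sum_jv_j\le W_1+W_2+e^3W_3$.

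\medskip\noindent
{\bf The general case.}
By \eqref{eq:lip} and \eqref{eq:farnear}, $v_i\le v_j+d(i,j)\le2v_j+u_i(\worst(j))$. Let $v$ be a median of the values $v_j$. Summing over $i$, and averaging over the at least $n/2$ agents $j$ with $v_j\le v$, we get
\begin{align}\label{eq:median}
\sum_{i\in N}v_i\le2nv+2W_2.
\end{align}
It remains to bound $nv$. Let $h=\lceil m\ln p/(6p)\rceil\le m/4+1$ and
\begin{align*}
H=\{j\in N: v_j\ge v\text{ and }\rho_j(h)\le v/4\}.
\end{align*}
If $|H|<n/4$, then at least $n/4$ agents have $\rho_j(h)>v/4$, and \eqref{eq:uniform} gives $nv\le16\sqrt p\cdot W_3$.

Otherwise, let $n_x$ be the number of agents in $H$ who rank $x$ among their $h$ nearest alternatives, so that $\sum_xn_x=|H|h$. By the Cauchy--Schwarz inequality, the number of pairs $(i,j)\in H\times H$ that have one of their $h$ nearest alternatives in common is at least
\begin{align*}
\frac1h\sum_{x\in A}n_x^2\ge\frac{|H|^2h}m\ge\frac{n^2h}{16m}.
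\end{align*}
Each such pair has $d(i,j)\le v/2$, and so $u_i(\favorite(j))\ge v/2$ by \eqref{eq:farnear}. Hence, $W_1\ge nvh/(32m)$, which gives $nv\le192(p/\ln p)\cdot W_1$. Since $\sqrt p=O(p/\log p)$, the bound follows from \eqref{eq:median} in both cases.
\end{proof}

\subsection{Lower Bounds}
In the following range of parameters, a centralized ordinal mechanism has distortion at most $9$. The loss in the next theorem is therefore due to the two-step process.

\begin{theorem}\label{thm:dist-lower}
Let $q=1$, $p\ge2$ and $2p\le m\le p^2/(16\ln p)$. Every randomized distributed mechanism has distortion $\Omega(\min\{k,p/\log p\})$, even with full information.
\end{theorem}

\begin{proof}
The assumptions imply that $p\ge32\ln p$, and in particular that $\ln p\ge1$. Let
\begin{align*}
K=\min\{k,\lfloor p/(16\ln p)\rfloor\}\qquad\text{and}\qquad\theta=\frac{4\ln p}p,
\end{align*}
so that $K\theta\le1/4$ and $m\theta\le p/4$. Take points $0,1,\ldots,K$ at pairwise distance $1$. For $g\in[K]$, group $g$ consists of one agent at point $g$. Each alternative is placed independently: at each point $g\in[K]$ with probability $\theta$, and at point $0$ otherwise. By Markov's inequality, with probability at least $1/2$ there are at least $m/2\ge p$ alternatives at point $0$. The expected optimal social welfare is thus at least $K/2$.

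Fix two groups $g\ne g'$. Condition on the random bits of the mechanism and on the set of alternatives at point $g$. This determines the information of group $g$, and hence its proposal $S_g$. By the Chernoff bound, point $g$ has fewer than $p/2$ alternatives except with probability at most $e^{-p/12}$. When this is the case, more than $p/2$ members of $S_g$ are not at point $g$, and each of them is independently at point $g'$ with probability $\theta/(1-\theta)\ge\theta$. So, the probability that $S_g$ has no member at point $g'$ is at most
\begin{align*}
e^{-p/12}+(1-\theta)^{p/2}\le e^{-p/12}+p^{-2}.
\end{align*}
Whichever proposal wins, its social welfare is at most $1$ plus the number of pairs $g\ne g'$ for which this event occurs. Since $K\le p/16$ and $p^2e^{-p/12}\le576/e^2<78$, the expected social welfare is at most $1+K^2(e^{-p/12}+p^{-2})\le2$. A bound on the distortion holds for every placement, and so also in expectation over the placements. The distortion is therefore at least $K/4$.
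\end{proof}

\section{Conclusion}
We showed that, when agents care about the nearest obnoxious alternative, the optimal randomized distortion under any feasibility constraint is within a factor of $3$ of the covering number $\chi$. For committees, we determined the optimal distortion up to a constant factor for every $q$. Several questions remain. The first is whether constant distortion for committees with $p\le m/2$ is achievable in polynomial time; our results give this when $p$ is constant, when $q=\Omega(p)$, or when $q=1$ and $m\ge p^2$. The second is to characterize $D(\F,q)$ for arbitrary families when $q\ge2$, where we only know that $3\chi$ is an upper bound. Finally, the exact constants are open, as is the distortion of distributed mechanisms that may assemble the winning committee from several proposals.

\end{document}
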